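# Pathwise Error Bounds and Minimax Limits for Distributed Randomized PageRank via Multiscale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lei and Chen proved that a stochastic approximation (SA) algorithm for PageRank is strongly consistent whenever the averages of the randomized link matrices converge to a matrix fixing the PageRank vector. Under the same condition we give a distributed algorithm with a finite-time bound on every sample path. Let $\gamma$ be the damping of the randomized matrices, and let $k\delta_k\ge1$ bound their accumulated deviation from the limit over every time interval up to $k$. The $\ell_1$ error is at most $56\delta_k/\gamma$ as soon as $\delta_k/\gamma$ is below an inverse polylogarithm of $1/\gamma$ and the web size. The algorithm uses one matrix-vector product per time slot and $O(\log(2/\gamma))$ numbers per page, and does not know $\delta_k$. In the worst case, no estimator that sees only the randomized matrices improves this order. If the horizon and a deviation bound are known, and the deviation is small enough, a variant attains the minimax constant for large webs. For small $\gamma$, schemes formed by convex combinations, including SA with any gains in $[0,1]$ and averaging, are shown to be polynomially slower in the worst case.

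**Index Terms**—Distributed randomized PageRank algorithm, stochastic approximation, finite-time error bound, minimax optimality.

## I. INTRODUCTION

Search engines rank pages partly by the link structure of the web. The size of that structure has motivated algorithms in which the pages compute their own scores through local, randomly timed exchanges.

The problem is the following. A web of $n\ge2$ pages has a column-stochastic link matrix $H$. For a damping factor $\alpha\in(0,1)$, the PageRank vector is the unique probability vector $x^*$ with
$$x^*=(1-\alpha)Hx^*+\frac{\alpha}{n}\mathbf 1,$$
where $\mathbf 1$ is the all-ones vector. In the schemes of Ishii and Tempo [2], only some links are active in time slot $k$. The network then applies a matrix
$$M_k=(1-\gamma)H_k+\frac{\gamma}{n}\mathbf 1\mathbf 1^T, \tag{1}$$
where $H_k$ is column-stochastic and $\gamma\in(0,1)$ is a known adjusted damping factor. When pages are rarely active, $\gamma$ is small.

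For independent activations, time averages of the resulting iterates converge in mean square [2] and almost surely [3]. Lei and Chen [1] proposed the recursion
$$x(k+1)=x(k)+\frac1k\big(M_kx(k)-x(k)\big). \tag{2}$$
Their main result [1, Theorem 3.3] is that $x(k)\to x^*$ whenever the averages of the $M_k$ converge to a matrix fixing $x^*$. No independence or mixing is needed. They leave the convergence rate open.

Three lines of work bear on that question.

- Exponentially convergent PageRank algorithms are given in [4]–[6]. They use particular protocols in which an active page works with its exact row or column of $H$, and do not apply to a general sequence (1).
- Tadić [7] and Kouritzin and Sadeghi [8] transfer rates in the law of large numbers to linear SA. These are the closest results under a hypothesis like that of [1]. They are asymptotic, with the dimension and the limit matrix fixed.
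- Finite-time bounds in general norms are known for variance-reduced SA with independent samples [9], and for fixed-point iterations driven by a mixing finite Markov chain [10], [11]. Their proofs use these probabilistic assumptions.

In this note we determine the accuracy attainable under the hypothesis of [1] alone. Let $\delta_k$ be the normalized deviation defined in (3) below; the averages converge exactly when $\delta_k\to0$. We prove the following.

1. A distributed algorithm with logarithmic memory per page has error at most $56\delta_k/\gamma$ whenever $\delta_k\le\gamma/(2\Lambda)$, where $\Lambda$ is polylogarithmic in $n$ and $1/\gamma$ (Theorem 3.3). In particular it is strongly consistent under the hypothesis of [1].
2. Given the horizon $T$ and a bound $\delta_T\le\delta$, the minimax error of estimators that see only $M_1,\dots,M_T$ is $(1+o(1))\delta/\gamma$. Here $\gamma\le1/2$, weighted links are allowed, $n\to\infty$ and $\delta\log^8(1/\delta)/\gamma\to0$. A distributed algorithm attains this value (Theorems 4.1 and 4.2).
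3. For small $\gamma$, $T\ge1/\gamma$ and $\delta\ge600\gamma^2$, every convex scheme started from the uniform vector has worst-case error at least a constant times $\min\{1,\delta^2/\gamma^3\}$ (Theorem 4.3). This class contains (2) with arbitrary gains in $[0,1]$ and iterate averaging, so tuning (2) cannot give the first result.

The algorithm uses several existing ideas. Recentring at a carefully measured residual is iterative refinement, or variance reduction in the sense of [12]. Measuring increments along a binary tree comes from [13], and was applied to gradient differences in [14]. The smoothing effect of heavy-tailed averages of operator powers is due to Dungey [15], and Lemma 3.1 is an elementary estimate of that type. The new point is that this smoothing absorbs the errors of the tree measurements at only a logarithmic cost, with no probabilistic cancellation.

Section II describes the randomization. Section III presents the algorithm and its error bound, and Section IV treats optimality. Examples and conclusions follow in Sections V and VI.

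## II. RANDOMIZATION

Throughout, $\|\cdot\|$ is the $\ell_1$ norm or the induced matrix norm, and the matrices $M_k$ have the form (1), as in [1, Section II]. The hypothesis of [1] is:

**A1:** Almost surely, $\frac1k\sum_{i=1}^kM_i\to\bar M$, where $\bar Mx^*=x^*$.

Under A1, $\bar M$ has the form (1) with a column-stochastic matrix $\bar H$. Put
$$P_k=(1-\gamma)H_k,\quad P=(1-\gamma)\bar H,\quad Q=(I-P)^{-1},\quad b=\frac\gamma n\mathbf 1 .$$
Then $\|P\|=1-\gamma$, $\|Q\|\le1/\gamma$ and $x^*=Qb$. Our finite-time bounds use only these three facts. They therefore hold without A1 for any column-stochastic reference matrix $\bar H$, with $x^*$ defined as $Qb$.

A *window* $W$ is a nonempty interval of time slots, and $P_W=|W|^{-1}\sum_{i\in W}P_i$. Define
$$D_k=\max\Big\{1,\ \max_{W\subset[1,k]}|W|\,\|P_W-P\|\Big\},\qquad \delta_k=\frac{D_k}{k}, \tag{3}$$
$$\sigma_k=\frac1k\max_{W\subset[1,k]}|W|\,\|Q(P_W-P)x^*\|\ \le\ \frac{\delta_k}{\gamma}. \tag{4}$$
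A window sum is a difference of two initial sums, so
$$\|P_{[1,k]}-P\|\le\delta_k\le\frac1k\max\Big\{1,\ 2\max_{j\le k}j\|P_{[1,j]}-P\|\Big\}. \tag{5}$$
Hence the convergence in A1 is equivalent to $\delta_k\to0$.

To interpret $\sigma_k$, suppose a central computer stores $P_W$ and solves $\hat x=P_W\hat x+b$. Then $\hat x-x^*=Q(P_W-P)\hat x$. Thus $Q(P_W-P)x^*$ is the first-order error of the centralized estimate.

Three kinds of scheme serve as illustrations.

**S1:** Each page is active independently with probability $\beta$ [2]. Here $\gamma=\alpha(1-(1-\beta)^2)/(1-\alpha(1-\beta)^2)$. For $\alpha=0.15$ and $\beta=0.05$, the values simulated in [1], $\gamma\approx0.017$.

**S2:** Activations and link failures are driven by an irreducible finite Markov chain, as in [1, Section II].

**S3:** The sequence $M_k$ is periodic and its mean fixes $x^*$.

Condition A1 is verified for S1 and S2 in [1], and is immediate for S3. It also allows $H_k$ to depend on the past of the algorithm.

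## III. DISTRIBUTED ALGORITHM BASED ON MULTISCALE SA

In slot $k$ the pages may compute $P_kv$ for one vector $v$ whose entries they hold. This is the exchange needed for one step of (2), with signed entries permitted. Holding $v$ fixed during a window $W$ and averaging gives $P_Wv$. As in (2), the pages know $n$, $\gamma$ and the current time.

Set $L=\lceil\log_2(1/\gamma)\rceil$ and
$$\omega_l=2^{-l-1}\quad(0\le l<L),\qquad \omega_L=2^{-L},\qquad \mu=\sum_{l=0}^L2^l\omega_l=\frac L2+1 .$$
The weights $\omega_l$ sum to one. For an integer $t\ge1$, let $\nu(t)$ be the largest power of two dividing $t$, and let $t'=t-\nu(t)$.

**One round.** A round has positive integer parameters $A$, $B$ and $N=2^d$ with $d\ge1$. It maps a vector $x$ to a vector $x^+$ using consecutive windows $W_0,\dots,W_{N-1}$, where $|W_0|=A$ and $|W_t|=\nu(t)B$ for $t\ge1$. First compute
$$y_0=b+P_{W_0}x-x,\qquad h_0=0,\qquad z_0^l=0\quad(0\le l\le L).$$
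Then, for $t=1,\dots,N-1$, compute
$$z_t^l=z_{t-1}^l+2^{-l}\big(y_{t-1}-z_{t-1}^l\big),\qquad h_t=\sum_{l=0}^L\omega_lz_t^l, \tag{6}$$
$$y_t=y_{t'}+P_{W_t}(h_t-h_{t'}). \tag{7}$$
The output is
$$x^+=x+\frac1N\sum_{t=0}^{N-1}h_t .$$

Thus (6) is a bank of SA recursions with gains $1,\frac12,\dots,2^{-L}$, all driven by the same observation. Equation (7) updates that observation, and spends more time on increments that span more iterations.

Since $\sum_{t=1}^{N-1}\nu(t)=dN/2$, a round takes $A+dNB/2$ slots. After step $t$, a pair $(h_s,y_s)$ is needed again only if $s$ arises from $t$ by setting some number of its lowest binary digits to zero. There are at most $d+1$ such $s$. Each page therefore stores $L+2d+O(1)$ numbers.

**The full algorithm.** We use a truncation $\Pi$ with
$$\|\Pi v-x^*\|\le\min\{\|v-x^*\|,R\}\quad\text{for all }v. \tag{8}$$
Clipping every entry to $[0,1]$ is local and gives $R=n$. If a global sum is available at the moments of truncation, one may instead set $\Pi v=v$ for $\|v\|\le3$ and $\Pi v=\mathbf 1/n$ otherwise. This gives $R=4$, since $\|v\|>3$ implies $\|v-x^*\|>2$.

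Let $N=2^d$ be the least power of two with $N\ge16\mu/\gamma$. Let $q$ be the least positive integer such that
$$4^q\ge\max\{R,2\Lambda\},\qquad\text{where }\Lambda=2^{14}q\mu^2d^2 .$$
Then $d=O(\log(2/\gamma))$ and
$$\Lambda=O\big(\log^4(2/\gamma)\,[\log R+\log\log(4/\gamma)]\big).$$

Start from any probability vector $x(0)$ and run epochs $r=0,1,2,\dots$. Epoch $r$ consists of $q$ successive rounds with
$$B=2^r\lceil q2^{-i}\rceil,\qquad A=dNB/2,\qquad i=q-1,q-2,\dots,0, \tag{9}$$
followed by one application of $\Pi$. The estimate $x(k)$ is the output of the last epoch completed by slot $k$, or $x(0)$ if there is none.

The analysis rests on two lemmas. Put $g^l_s=2^{-l}(1-2^{-l})^{s-1}$ for $s\ge1$, with $0^0=1$, and $g^l_s=0$ for $s\le0$. Let $w=\sum_l\omega_lg^l$. This is a probability distribution on the positive integers with mean $\mu$, and (6) says that
$$h_t=\sum_{s=1}^tw_sy_{t-s}. \tag{10}$$
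Write $*$ for convolution and $(\Delta f)_s=f_s-f_{s-1}$.

**Lemma 3.1:** We have
$$\sum_{j\ge1}(1-\gamma)^{j-1}\|\Delta w^{*j}\|\le6\mu .$$

*Proof:* The sequence $g^l$ jumps to $2^{-l}$ and then decreases to zero, so $\|\Delta g^l\|=2\cdot2^{-l}$. Let $U_1,\dots,U_j$ be independent and uniform on $(0,1)$, and put $l_i=\min\{L,\lfloor\log_2(1/U_i)\rfloor\}$. Each $l_i$ has distribution $(\omega_l)$, and $2^{-l_i}\le2U_i+2^{-L}$. Moreover,
$$w^{*j}=\mathbb E\,[g^{l_1}*\cdots*g^{l_j}].$$
Apply $\Delta$ to the factor with the largest $l_i$. Convolution with the other factors does not increase the norm, so
$$\|\Delta w^{*j}\|\le2\,\mathbb E\min_i2^{-l_i}\le\frac4{j+1}+2\gamma .$$
Splitting the next sum at $j=2^L$ gives
$$\sum_{j\ge1}\frac{(1-\gamma)^{j-1}}{j+1}\le L\ln2+\frac{2^{-L}}\gamma\le L\ln2+1 .$$
The sum in the lemma is therefore at most $4L\ln2+6\le3L+6=6\mu$. ∎

**Lemma 3.2:** Consider a round with arbitrary parameters $A$, $B$, $N=2^d$. Suppose that $|W_t|\,\|P_{W_t}-P\|\le D$ for $1\le t<N$, and that $B\ge18\mu dD$. Then, with $\rho=2\mu/(\gamma N)$,
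$$\|x^+-x^*\|\le\rho\|x-x^*\|+(1+\rho)\|Q(P_{W_0}-P)x\| . \tag{11}$$

*Proof:* Define
$$h^*=Qy_0,\qquad u_t=h_t-h^*,\qquad e_t=y_t-y_0-Ph_t,$$
$$E=\sum_{t=0}^{N-1}\|e_t\|,\qquad V=\sum_{t=1}^{N-1}\|h_t-h_{t-1}\| .$$

We first bound $E$ in terms of $V$. We have $e_0=0$, and (7) gives
$$\|e_t-e_{t'}\|=\|(P_{W_t}-P)(h_t-h_{t'})\|\le\frac{D}{\nu(t)B}\|h_t-h_{t'}\| .$$
Write each $e_s$ as a telescoping sum along the chain $s,s',s'',\dots,0$. This chain contains a given $t\ge1$ exactly when $t\le s<t+\nu(t)$, that is, for $\nu(t)$ values of $s$. Consequently
$$E\le\frac DB\sum_{t=1}^{N-1}\|h_t-h_{t'}\|\le\frac{dD}BV\le\frac V{18\mu}. \tag{12}$$
The middle inequality holds because, for each of the $d$ possible values of $\nu(t)$, the intervals $(t',t]$ are disjoint.

Next we bound $V$ in terms of $E$. Put $\bar w_t=\sum_{s>t}w_s$ for $t\ge0$. This sequence decreases from $1$ to $0$ and has sum $\mu$. Since $y_0=(I-P)h^*$, we have $y_t=h^*+Pu_t+e_t$. Hence (10) becomes
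$$u_t=-\bar w_th^*+\sum_{s=1}^tw_s\big(Pu_{t-s}+e_{t-s}\big),\qquad0\le t<N. \tag{13}$$
Let $f_t=e_t-\bar w_tPh^*$ for $0\le t<N$, and $f_t=0$ otherwise. Repeated substitution in (13) yields
$$u_t=-\bar w_th^*+\sum_{j\ge1}P^{j-1}(w^{*j}*f)_t,\qquad 0\le t<N .$$
The sum is finite because $w^{*j}_s=0$ for $s<j$. Take differences in $t$ and use $\sum_t\|f_t\|\le E+\mu\|h^*\|$. By Lemma 3.1,
$$V\le\|h^*\|+6\mu\big(E+\mu\|h^*\|\big). \tag{14}$$

Inserting (14) into (12) gives
$$E\le\frac E3+\Big(\frac1{18\mu}+\frac\mu3\Big)\|h^*\| .$$
Since $\mu\ge1$, it follows that $E\le\mu\|h^*\|$. Summing the norms in (13) now gives
$$\sum_{t=0}^{N-1}\|u_t\|\le\mu\|h^*\|+(1-\gamma)\sum_{t=0}^{N-1}\|u_t\|+E .$$
Thus $\sum_t\|u_t\|\le2\mu\|h^*\|/\gamma$, and so
$$\|x^+-x-h^*\|\le\rho\|h^*\| .$$
Finally, the definition of $y_0$ gives $h^*=x^*-x+Q(P_{W_0}-P)x$. The last two relations imply (11). ∎

**Theorem 3.3:** For every sequence (1), every column-stochastic reference matrix $\bar H$ and every $k\ge1$, the algorithm (6)–(9) satisfies
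$$\|x(k)-x^*\|\le55\,\sigma_k+\Big(\frac{\Lambda\delta_k}\gamma\Big)^{2q}. \tag{15}$$
In particular,
$$\|x(k)-x^*\|\le\frac{56\,\delta_k}\gamma\qquad\text{whenever}\quad\delta_k\le\frac\gamma{2\Lambda}. \tag{16}$$
Under A1, $x(k)\to x^*$ almost surely, and (16) applies for all large $k$.

*Proof:* Fix $k$. By the choice of $N$, we have $\rho\le1/8$ and $N<32\mu/\gamma$. Epoch $r$ has length $T_r=2^rT_0$, where
$$T_0=dN\sum_{i=0}^{q-1}\lceil q2^{-i}\rceil\le3qdN<\frac{96\,q\mu d}\gamma . \tag{17}$$
If $k<T_0$, then $\Lambda\delta_k/\gamma\ge\Lambda/(\gamma k)\ge2$, and (15) is trivial. Otherwise let $m$ be the last epoch completed by slot $k$. Then $k<T_0(2^{m+2}-1)<4T_m$.

Call an epoch $r\le m$ *good* if $2^r\ge18\mu dD_k$. Lemma 3.2 applies with $D=D_k$ to every round of a good epoch. In such a round,
$$\|Q(P_{W_0}-P)x\|\le\frac{k\sigma_k}A+\frac{D_k}{\gamma A}\|x-x^*\|,\qquad\frac{D_k}{\gamma A}=\frac{2D_k}{\gamma dNB}\le\frac1{144}.$$
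Therefore (11) gives
$$\|x^+-x^*\|\le\frac14\|x-x^*\|+\frac{9k\sigma_k}{4dNB}.$$

Let $\varepsilon_r$ be the error after epoch $r$, and let $\varepsilon_{-1}=\|x(0)-x^*\|$. All these errors are at most $R$. The round indexed by $i$ in (9) has $B\ge2^rq2^{-i}$ and is followed by $i$ more rounds. By (8) and (17), a good epoch thus satisfies
$$\varepsilon_r\le4^{-q}\varepsilon_{r-1}+\frac{9k\sigma_k}{4dNq2^r}\sum_{i\ge0}2^{-i}\le4^{-q}\varepsilon_{r-1}+\frac{27k\sigma_k}{2T_r}.$$
Since $k<4T_m$, the last term is at most $54\cdot2^{m-r}\sigma_k$.

The good epochs are the last $J$ epochs, for some $0\le J\le m+1$. Iterating over them, and using $4^q\ge\max\{R,2^{15}\}$, we obtain
$$\varepsilon_m\le4^{-qJ}R+\frac{54\sigma_k}{1-2\cdot4^{-q}}\le\big(2^{1-J}\big)^{2q}+55\sigma_k .$$
By the definition of $J$, $2^{m-J}<18\mu dD_k$; this also holds when $J=m+1$. Moreover $2^{-m}=T_0/T_m<4T_0/k$. Together with (17), this gives
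$$2^{1-J}<2\cdot18\cdot4\cdot96\,\frac{q\mu^2d^2\delta_k}\gamma\le\frac{\Lambda\delta_k}\gamma,$$
which proves (15).

If $\Lambda\delta_k/\gamma\le1/2$, the last term of (15) is at most $2\Lambda4^{-q}\delta_k/\gamma\le\delta_k/\gamma$. With (4), this proves (16). Under A1, $\delta_k\to0$ by (5). ∎

**Remark 3.4:** The leading term of (15) involves only the noise at $x^*$. It is the quantity that governs the centralized estimate, which stores a whole matrix. The web size enters the constants only through $q$, and does not enter them at all if the truncation with $R=4$ is used.

**Remark 3.5:** If the iteration $h\mapsto y_0+Ph$ were run directly, one measurement error could contribute of the order of $1/\gamma$ times its size to $V$. The bank (6) reduces this factor to $6\mu=O(\log(2/\gamma))$. This is why (12) and (14) can be combined with a value of $B/D$ that is only polylogarithmic.

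## IV. THE OPTIMALITY OF THE ERROR BOUND

Fix a horizon $T$ and a number $D$ with $1\le D\le T$, and put $\delta=D/T$. Let $\mathcal C(n,\gamma,D,T)$ be the class of deterministic sequences (1) that satisfy A1 and $D_T\le D$. Links may be weighted, so any column-stochastic matrix may be the link matrix. In the constructions below, $H=\bar H$ and $\alpha=\gamma$.

**Theorem 4.1:** Let $n\ge3$ and $\delta\le1-\gamma$. For every possibly randomized estimator $\hat x$ based on $M_1,\dots,M_T$, there is a sequence in $\mathcal C(n,\gamma,D,T)$ for which
$$\mathbb E\|\hat x-x^*\|\ge\Big(1-\frac2n\Big)\frac\delta{\gamma+\delta}.$$

*Proof:* Let $s=\delta/(1-\gamma)\le1$. For $s_1,s_2\ge0$ with $s_1+s_2=s$, define $H(s_1,s_2)$ as follows. Pages 1 and 2 link only to themselves. Every other page gives weight $s_1$ to page 1, weight $s_2$ to page 2 and weight $1-s$ to itself. Solving $x^*=Px^*+b$ gives
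$$x_j^*=\frac\gamma{n(\gamma+\delta)}\quad(j\ge3),\qquad x_i^*=\frac1n+\frac{n-2}n\cdot\frac{(1-\gamma)s_i}{\gamma+\delta}\quad(i=1,2).$$

Take $H_k=H(s/2,s/2)$ for $k\le T$. After time $T$, use either always $H(s,0)$ or always $H(0,s)$. Both sequences satisfy A1. For both, $\|P_k-P\|=\delta$ when $k\le T$, so $D_T=D$.

The estimator has the same distribution in the two cases. The two PageRank vectors are at distance $2(1-2/n)\delta/(\gamma+\delta)$, and the triangle inequality finishes the proof. ∎

For $\delta\ll\gamma$ and large $n$, this lower bound is close to $\delta/\gamma$. Two rounds attain that value.

**Theorem 4.2:** There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\in(0,1]$, and suppose that $T$ and $D$ are known and satisfy
$$\delta\le\tfrac12,\qquad\delta\log_2^8(1/\delta)\le c_0\epsilon^3\gamma. \tag{18}$$
Then two rounds of (6), (7), without truncation, produce in $T$ slots a vector $\hat x$ such that
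$$\|\hat x-x^*\|\le(1+\epsilon)\,\frac\delta\gamma$$
for every $n$, every sequence (1) and every reference matrix with $D_T\le D$. Each page stores $O(\log(1/\delta))$ numbers.

*Proof:* Put
$$\theta=\epsilon/16,\qquad\kappa=\delta/\gamma,\qquad\rho_0=\sqrt{\theta\kappa},\qquad\lambda=\log_2(1/\delta)\ge1.$$
For small $c_0$, (18) gives $\kappa\le\theta^3$. Hence $\kappa/\theta\le\rho_0\le\theta^2$ and $\theta T\ge1$.

In both rounds, let $N=2^d$ be the least power of two with $N\ge2\mu/(\gamma\rho_0)$, and let $B=\lceil18\mu dD\rceil\le19\mu dD$. Lemma 3.2 then applies with $\rho\le\rho_0$.

Since $\delta\le\gamma$, we have $\mu\le2\lambda$. Since $N<4\mu/(\gamma\rho_0)\le4\mu/\delta$, we have $d\le5\lambda$. This gives the memory bound. It also gives, for small $c_0$,
$$\frac{dNB}2\le38\mu^2d^2\sqrt{\kappa/\theta}\;T\le3800\lambda^4\sqrt{\kappa/\theta}\;T\le\theta T .$$
We may therefore take $A_1=\lceil\theta T\rceil$ in the first round and
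$$A_2=T-A_1-dNB\ge(1-4\theta)T$$
in the second.

Start from a probability vector. By (11), the error after the first round is at most $2\rho_0+(1+\rho_0)\kappa/\theta\le4\rho_0$. The input to the second round thus has norm at most $1+4\rho_0$. Applying (11) again,
$$\|\hat x-x^*\|\le4\rho_0^2+\frac{(1+\rho_0)(1+4\rho_0)}{1-4\theta}\,\kappa\le\Big(4\theta+\frac{1+6\theta^2}{1-4\theta}\Big)\kappa\le(1+10\theta)\kappa ,$$
where the last step uses $\theta\le1/16$. ∎

We finally show that the subtractions in the algorithm cannot be avoided. Call an estimate *convex* if it is a convex combination of vectors
$$M_{t_m}\cdots M_{t_1}\frac{\mathbf 1}{n},\qquad m\ge0,\quad1\le t_1\le\dots\le t_m\le T. \tag{19}$$
The coefficients may depend on the entire sequence. When started from $\mathbf 1/n$, the following methods are all convex: the time averages of [2]; the recursion (2) with any gains in $[0,1]$; and its variants with mini-batches, anchoring at the initial vector, or iterate averaging.

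**Theorem 4.3:** Let $\gamma\le10^{-4}$, $T\ge1/\gamma$ and $\delta\ge600\gamma^2$. There is a periodic sequence in $\mathcal C(3,\gamma,D,T)$ for which every convex estimate $\hat x$ satisfies
$$\|\hat x-x^*\|\ge\frac1{22000}\min\Big\{1,\frac{\delta^2}{\gamma^3}\Big\}.$$

*Proof:* Put
$$\tau=\lceil27\gamma T\rceil\le28\gamma T,\qquad p=\min\Big\{\frac\delta{28\gamma},\frac{\sqrt\gamma}2\Big\}.$$
The hypotheses give $p\ge18\gamma$. Let $H_k$ alternate, in blocks of length $\tau$ and starting with $H^{(1)}$, between
$$H^{(1)}=\begin{pmatrix}1-p&1&0\\p&0&0\\0&0&1\end{pmatrix},\qquad H^{(2)}=\begin{pmatrix}1&1-p&0\\0&0&0\\0&p&1\end{pmatrix}.$$
The limit is $\bar H=(H^{(1)}+H^{(2)})/2$. The two deviations from $\bar H$ are opposite and have norm $p$. Hence $D_T\le\max\{1,\tau p\}\le D$.

The PageRank equations give
$$x_2^*=\frac\gamma3+\frac{(1-\gamma)p}2x_1^*,\qquad x_3^*-\frac13=\frac{(1-\gamma)p}{2\gamma}x_2^* .$$
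Thus $x_2^*\le\gamma/3+p/2\le1/100$ and $x_3^*-1/3\le p/6+p^2/(4\gamma)\le1/100+1/16$. It follows that $x_1^*\ge1/2$, and so
$$x_3^*-\frac13\ge\frac{(1-\gamma)^2p^2}{8\gamma}\ge\frac{p^2}{9\gamma}. \tag{20}$$

Now consider one product (19), and let $v(i)$ be the vector after $i$ factors. Initially $v_2(0)=1/3$. A factor of type 1 leaves $v_2(i)\le p+\gamma/3$, and a factor of type 2 leaves $v_2(i)=\gamma/3$. Also,
$$v_3(i)-\tfrac13=(1-\gamma)\big(v_3(i-1)-\tfrac13\big)+(1-\gamma)\,p\,v_2(i-1)\,\chi_i,$$
where $\chi_i$ is 1 if the $i$th factor has type 2 and is 0 otherwise.

Because the times are ordered, a factor of type 2 directly follows one of type 1 at most $T/\tau$ times. Unrolling the recursion therefore gives
$$v_3(m)-\frac13\le\frac p3+\frac{p\gamma}3\sum_{j\ge0}(1-\gamma)^j+\frac{p^2T}\tau=\frac{2p}3+\frac{p^2T}\tau\le\frac{2p^2}{27\gamma}.$$
This bound passes to convex combinations. Comparing with (20),
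$$\|\hat x-x^*\|\ge x_3^*-\hat x_3\ge\frac{p^2}{27\gamma},$$
and substituting the value of $p$ proves the claim. ∎

**Remark 4.4:** Let $\gamma\to0$ and take $T$ of order $D\gamma^{-3/2}$. On the sequence of Theorem 4.3, the error of every convex estimate stays bounded away from zero. Theorem 3.3 gives error $O(\sqrt\gamma)$ on the same sequence. More generally, when $D_k\le D$ for all $k$, the new algorithm reaches any fixed accuracy in $D\gamma^{-1}$ slots times a polylogarithmic factor. By Theorem 4.1, order $D\gamma^{-1}$ is necessary for small fixed accuracy.

## V. EXAMPLES

The following three examples are analytic.

*Example 1:* Let $H_k=I$ for all $k$, so that there is no noise and $x^*=\mathbf 1/n$. For a probability vector $x(1)$, the recursion (2) gives
$$x(k+1)-x^*=\prod_{i=1}^k\Big(1-\frac\gamma i\Big)\,(x(1)-x^*).$$
Unless $x(1)=x^*$, its error has exact order $k^{-\gamma}$. Here $\sigma_k=0$ and $\delta_k=1/k$, so (15) gives $O(k^{-2q})$, with $q\ge8$.

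*Example 2:* Suppose $\|\frac1k\sum_{i\le k}M_i-\bar M\|=O(\phi(k)/k)$, where $\phi\ge1$ is nondecreasing and $\phi(k)=o(k)$. By (5) and (16),
$$\|x(k)-x^*\|=O(\phi(k)/k)$$
for every $\gamma\in(0,1)$, without knowledge of $\phi$. For S3 the rate is $O(1/k)$.

For an irreducible finite Markov chain, the partial sums of a function with stationary mean zero are $O(\sqrt{k\log\log k})$ almost surely [16, Part I, §16]. Applying this to each matrix entry gives the almost sure rate $O(\sqrt{\log\log k/k})$ for S1 and S2.

*Example 3:* Let the web change over time. Suppose $\bar P_k$ is $1-\gamma$ times a column-stochastic matrix, and that for known $v>0$ and $D_0\ge1$,
$$\|\bar P_{k+1}-\bar P_k\|\le v\ \text{ for all }k,\qquad\Big\|\sum_{k\in W}(P_k-\bar P_k)\Big\|\le D_0\ \text{ for all windows }W.$$
Restart the algorithm of Theorem 4.2 every $T=\lceil\sqrt{2D_0/v}\,\rceil$ slots. Relative to the last $\bar P_k$ of a block, we may take $D=D_0+vT^2/2$, so that $\delta\le\sqrt{2D_0v}+v/2$. If (18) holds with $\epsilon=1$, the output of each block is within
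$$\frac{2\sqrt{2D_0v}+v}\gamma$$
of the current PageRank vector $(I-\bar P_k)^{-1}b$.

## VI. CONCLUSIONS

The averaging condition of Lei and Chen suffices for a finite-time bound as well as for strong consistency. Once $\delta_k/\gamma$ is below an inverse polylogarithmic threshold, a distributed algorithm with logarithmic memory has error $O(\delta_k/\gamma)$. This order is optimal in the worst case among estimators that see only the randomized matrices. With a known horizon and deviation bound satisfying (18), the leading constant is also asymptotically optimal for large webs.

The numerical constants in the thresholds are large, and no attempt was made to optimize them. We do not know whether the logarithmic factors in the thresholds are necessary, or whether a bounded number of registers per page would suffice.
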